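# Joint Learning under Spanning-Tree Constraints: A Sample Complexity Trichotomy for Minor-Closed Graph Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured predictor can be assembled from $T$ linear classifiers, each with its own $d$ features and weights, whose outputs are tied by a constraint. Learning them jointly is believed to need more data than learning them one at a time. We determine how much more when the output must be a spanning forest of a fixed graph. Over any minor-closed class of graphs containing a cycle, the worst-case number of examples per feature needed for per-variable error $\varepsilon$ on jointly separable data takes one of three forms. It is $\tilde\Theta(1/\varepsilon)$ for classes of bounded treewidth, $\tilde\Theta(\varepsilon^{-3/2})$ for every other proper class, and $2^{\Theta(1/\varepsilon)}$ for the class of all graphs. None of these depends on $T$. On data separable in a given sequence, $2/\varepsilon$ examples per feature always suffice. The joint upper bounds hold for every consistent learner and need no margin. The lower bounds hold for all learners once $d$ is large in terms of $\varepsilon$. We also treat lattices, non-separable data and general matroids.

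## 1 INTRODUCTION

In many prediction tasks, local decisions are combined by inference under a global constraint. Trees are a standard example. In image segmentation, classifiers score the edges of a pixel or voxel lattice, and segments are read off a maximum spanning tree (Turaga et al., 2009). The tree constraint can relate decisions that are arbitrarily far apart, although changing one score changes at most two labels.

The classifiers can be trained independently, or jointly with inference in the loop (Inference Based Training, IBT). Punyakanok et al. (2005) argued that IBT pays for its expressiveness in data. Roth, Small and Titov (2009) proposed sequential learning (SL), in which each classifier is helped only by its predecessors, as a way to avoid this cost. Both arguments compare upper bounds, and the bound for IBT charges each variable for all $T$ classifiers. They leave open whether the cost is real and which property of the constraint determines it.

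We answer these questions for undirected spanning trees. As in the analysis of Roth et al., each variable has its own weight vector. The table gives the worst-case number of examples per feature needed for per-variable error $\varepsilon$. The first three rows cover all minor-closed classes containing a cycle, and tildes hide powers of $\log(1/\varepsilon)$.

| Class of graphs | Separable in a given sequence | Jointly separable | Arbitrary data (excess error) |
|---|---|---|---|
| Bounded treewidth | $\Theta(1/\varepsilon)$ | $\tilde\Theta(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-2})$ |
| Any other proper minor-closed class, e.g. planar | $\Theta(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-3/2})$ | $\tilde\Theta(\varepsilon^{-2})$ |
| All graphs | $\Theta(1/\varepsilon)$ | $2^{\Theta(1/\varepsilon)}$ | $2^{\Theta(1/\varepsilon)}$ |
| Subgraphs of $\mathbb Z^q$, fixed $q\ge3$ | $\Theta(1/\varepsilon)$ | $\tilde\Theta(\varepsilon^{-(q+1)/2})$ | not determined |

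Thus the joint model can be exponentially more expensive in $1/\varepsilon$ than the sequential one. Yet its cost stays bounded as the number of classifiers grows. What matters is how many comparisons between distant classifiers the graph can carry at once. The worst case includes the choice of $d$. For planar graphs, $d$ polynomial in $1/\varepsilon$ already forces any exponent below $3/2$.

Later generalization bounds for structured prediction assume bounded norms, margins or stable inference (Cortes et al., 2016; London et al., 2016; Mustafa et al., 2021). Wang et al. (2023) show that constraints do not increase the Rademacher complexity of the scores. Oki and Sakaue (2026) use matroid exchanges to bound online regret in objective value. Without a margin, the best earlier bound we know for our problem is the parameter count $\tilde O(Td/\varepsilon)$ (Daniely and Shalev-Shwartz, 2014). That bound is tight for some constraints: if all labels must be equal, the model is one halfspace in $Td$ dimensions.

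Our proofs borrow several ideas. The upper bounds combine the random-subset argument of Katz and Trevisan (2000) for locally decodable codes with recursive graph divisions (Frederickson, 1987) and the local view of spanning trees of Chazelle et al. (2005). The lower bounds store in the weights an adaptation of coded caching (Maddah-Ali and Niesen, 2014; Yan et al., 2017). Blackburn and Etzion (2019) also pair stored symbols with stored sums. To keep $d$ polynomial we use the designs of Nisan and Wigderson (1994); Shanmugam et al. (2017) reduce the size of caching schemes by related means.

Section 2 defines the learning problems. Section 3 proves general upper and lower bounds. Section 4 shows that they meet, giving the classification in Theorem 5.

## 2 SEQUENTIAL AND JOINT LEARNING

Let $G$ be a finite simple graph with edge set $E=\{1,\dots,T\}$. The legal outputs are its spanning forests, that is, its maximal acyclic edge sets, identified with vectors in $\{0,1\}^T$. These are the bases of a matroid. We use matroid terms (rank, span, contraction), and statements that do not mention a graph hold for every matroid.

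An input is $x=(x_t)_{t\in E}$ with $x_t\in\mathbb R^d$. Weights $w=(w_t)$ give scores $s_t=\langle w_t,x_t\rangle$. We rank the elements by score, breaking ties by index. The greedy algorithm then returns a base $\hat y$ maximizing $\sum_t\hat y_ts_t$. The error of a predictor is $\mathbb E\,d_H(\hat y,y)/T$, where $d_H$ is the Hamming distance and the true output $y$ is legal.

A distribution is **jointly separable** if, for some $w$, the true output is almost surely the unique maximizer.

Call a prefix $(z_1,\dots,z_t)$ legal if it extends to a base. A distribution is **sequentially separable** if, for some $w$, almost surely and for every $t$, each legal prefix maximizing $\sum_{j\le t}z_js_j$ has $z_t=y_t$. This says that every stage of the SL prediction rule of Roth et al. (2009, Figure 2) is correct. We take the order as given. Call $t$ *free* in $y$ if both values of $y_t$ legally extend $y_{<t}$.

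**Lemma 1.** *Weights that separate a distribution sequentially also separate it jointly. They satisfy $(2y_t-1)s_t>0$ almost surely whenever $t$ is free.*

*Proof.* We show by induction that $y_{\le t}$ is the unique maximizing prefix. Any maximizer $z$ has $z_t=y_t$. If $z_{<t}\ne y_{<t}$, then by induction $z$ scores less than the legal prefix $y_{\le t}$, a contradiction. The case $t=T$ gives the first claim. Flipping a free $y_t$ gives the second. ∎

For a class $\mathcal G$ of graphs, define
$$N^{IBT}(\varepsilon)=\sup_{G\in\mathcal G}\ \sup_{d\ge1}\ \frac{n(G,d,\varepsilon)}{d}.$$
Here $n(G,d,\varepsilon)$ is the least number of i.i.d. examples with which some learner has expected error at most $\varepsilon$ on every jointly separable distribution. The learner may be randomized and may predict arbitrary vectors in $\{0,1\}^T$.

Define $N^{SL}$ in the same way for sequentially separable distributions. Define $N^{AG}$ for arbitrary distributions, with error measured in excess of $\inf_w\operatorname{err}(w)$.

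A learner is *consistent* if it returns weights $\hat w$ that decode every training example correctly. The structured Perceptron run to convergence is an example.

## 3 ANALYSIS

Throughout, $\alpha=n/d$, and $c,C$ denote positive constants that may change between occurrences.

### 3.1 ERROR BOUNDS

Fix a true output $y$ and a ranking. A *swap* is a pair $(a,b)$ with $a\in y$ and $b\notin y$ such that $y-a+b$ is a base. It is *inverted* if $b$ is ranked above $a$. A correctly decoded example has no inverted swap.

For $A\subseteq E$, let $F(A)$ be the output of the greedy algorithm on $A$ alone. It consists of the elements of $A$ not spanned by higher-ranked elements of $A$. Thus $|F(A)|=\operatorname{rank}(A)$, and
$$F(A)\cap A'\subseteq F(A')\qquad\text{for }A'\subseteq A.\tag{1}$$
Put $\mu(A)=|(y\cap A)\setminus F(A)|$. Then $d_H(\hat y,y)=2\mu(E)$.

**Lemma 2.** *If $Z\subseteq A$ meets every inverted swap inside $A$, then $\mu(A)\le|Z|$. Consequently $A$ contains $\mu(A)$ pairwise disjoint inverted swaps.*

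*Proof.* Let $a\in(y\cap A)\setminus Z$. Every $b\in A\setminus Z$ ranked above $a$ lies in the span of $y-a$, since otherwise $(a,b)$ is an inverted swap missed by $Z$. The element $a$ is not in that span, so $a\in F(A\setminus Z)$.

Hence $F(A\setminus Z)\cup Z$ contains $y\cap A$. By (1) it also contains $F(A)$. Therefore
$$\mu(A)\le|F(A\setminus Z)|+|Z|-|F(A)|\le|Z|.$$
The inverted swaps form a bipartite graph, so König's theorem gives the second claim. ∎

We first bound the error of a variant of SL. Train classifier $t$ as a homogeneous hard-margin SVM on the examples in which $t$ is free given the true earlier labels. At test time, decode in order, following classifier $t$ whenever both values are legal.

**Theorem 1.** *On sequentially separable data, this learner has expected error at most $2d/(n+1)$.*

*Proof.* By Lemma 1 each SVM problem is feasible. We use the classical leave-one-out argument. On $n+1$ examples, the optimality conditions and Carathéodory's theorem give at most $d$ examples that determine the solution. Deleting any other example leaves it unchanged. So on a new example, $t$ is free and misclassified with probability at most $d/(n+1)$. Let $Z$ be the set of such $t$.

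Let $v_t\in\{0,1\}$ be the local predictions. The decoder returns the best base for the scores $(2v_t-1)2^{-t}$. If $v$ is corrected on $Z$, it returns $y$. Hence every inverted swap for these scores meets $Z$, and Lemma 2 gives $d_H(\hat y,y)\le2|Z|$. ∎

For joint learning, the starting point is that a small set of classifiers generalizes at a rate set by its own size.

**Lemma 3.** *Let $n\ge d$, and fix $U\subseteq E$ with $u=|U|\ge1$.*

*(a) For a consistent learner on jointly separable data, a new example has an inverted swap inside $U$ with probability at most $Cu\ln(2\alpha u)/\alpha$. The probability includes the training sample.*

*(b) Suppose $\varphi_w(x,y)\in[0,1]$ depends only on $y$ and the ranking of $U$. For any distribution, the expected supremum over $w$ of the absolute difference between its empirical and true means is at most $C\sqrt{u\ln(2\alpha u)/\alpha}$.*

*Proof.* On $2n$ examples, the rankings of $U$ are determined by the signs of at most $2nu^2$ linear forms in $ud$ variables. Any $M\ge D$ linear forms in $D$ variables have at most $\sum_{i\le D}2^i\binom Mi\le(2eM/D)^D$ sign patterns, counting zero as a sign. So there are at most $\Pi=(4e\alpha u)^{ud}$ patterns.

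For (a), consider the events "$w$ has an inverted swap inside $U$". By Blumer et al. (1989), the probability that one of them has measure above $\eta$ and misses the sample is at most $2\Pi\,2^{-\eta n/2}$. Integrating the minimum of this bound and $1$ over $\eta$ proves (a).

For (b), symmetrization and the maximal inequality for finite classes give the bound $2\sqrt{2\ln(2\Pi)/n}$. ∎

Let $\beta(r)$ be the least number such that every $A\subseteq E$ has a partition into parts $A'$ of size at most $r$ with
$$\sum_{A'}\operatorname{rank}(A')-\operatorname{rank}(A)\le\beta(r)|A|.$$
Let $\operatorname{gap}=\mathbb E\sup_w|\operatorname{err}(w)-\widehat{\operatorname{err}}(w)|$, where $\widehat{\operatorname{err}}$ is the training error.

**Theorem 2.** *Let $n\ge d$, let $m\ge1$ be an integer, and put $\Lambda=\ln(\alpha2^{m+1})/\alpha$. On jointly separable data, every consistent learner satisfies*
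$$\mathbb E\operatorname{err}(\hat w)\le2\beta(2^m)+C\Lambda\sum_{j=1}^m\sqrt{1+2^j\beta(2^{j-1})}.\tag{2}$$
*For every distribution,*
$$\operatorname{gap}\le2\beta(2^m)+C\sqrt\Lambda\sum_{j=1}^m2^{j/2}\beta(2^{j-1}).\tag{3}$$

*Proof.* We first show that a consistent learner satisfies, for all nonempty $A$ and all $\lambda\ge1$,
$$\mathbb E\min\{\lambda,\mu(A)\}\le C\sqrt\lambda\,|A|\,\frac{\ln(2\alpha|A|)}{\alpha}.\tag{4}$$
Independently of the data, form $U$ by keeping each element of $A$ independently with probability $\lambda^{-1/2}$. By Lemma 2, $U$ contains an inverted swap with probability at least
$$1-(1-1/\lambda)^{\mu(A)}\ge\frac{\min\{\lambda,\mu(A)\}}{2\lambda}.$$
By Lemma 3(a), the expectation of this probability is at most $C\lambda^{-1/2}|A|\ln(2\alpha|A|)/\alpha$. This proves (4).

Next we split the loss by scale. Use the definition of $\beta(2^m)$ to obtain a partition $\mathcal P_m$ of $E$. For $j=m,\dots,1$, use the definition of $\beta(2^{j-1})$ to split each part of $\mathcal P_j$ into children, which form $\mathcal P_{j-1}$. For $A\in\mathcal P_j$ with children $A'$, put
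$$h_{j,A}=\mu(A)-\sum_{A'}\mu(A').$$
By (1), $h_{j,A}$ counts the elements of $y$ in $\bigcup_{A'}F(A')\setminus F(A)$. That set has size $\sum_{A'}\operatorname{rank}(A')-\operatorname{rank}(A)$. Hence
$$0\le h_{j,A}\le\min\{\beta(2^{j-1})|A|,\ \mu(A)\}.\tag{5}$$
In the same way, $h=\mu(E)-\sum_{A\in\mathcal P_m}\mu(A)$ lies in $[0,\beta(2^m)T]$. Singletons have $\mu=0$, so
$$\mu(E)=h+\sum_{j=1}^m\sum_{A\in\mathcal P_j}h_{j,A}.$$

The parts of $\mathcal P_j$ have size at most $2^j$ and total size $T$. Applying (4) to (5) with $\lambda=1+2^j\beta(2^{j-1})$ and summing gives (2).

Each $h_{j,A}$ depends only on $y$ and the ranking of $A$. By (5) and Lemma 3(b), its expected uniform deviation is at most $C\beta(2^{j-1})|A|\sqrt{2^j\Lambda}$. Summing gives (3). ∎

For graphs without good partitions, a different argument still removes the dependence on $T$.

**Theorem 3.** *Let $G$ be any graph, $n\ge d$, and $s\ge1$ an integer. Put $\Gamma=2^s\ln(\alpha2^{s+2})/\alpha$. On jointly separable data, every consistent learner has expected error at most $4/s+C\Gamma$. For every distribution, $\operatorname{gap}\le4/s+C\sqrt\Gamma$.*

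*Proof.* Call a connected vertex set *small* if its degrees in $G$ sum to at most $s$, and *large* otherwise. Let $\varphi_b$ be the indicator that $b\notin y$ and $b$ is the top-ranked edge leaving some small set. We claim that
$$0\le|\hat y\setminus y|-\sum_b\varphi_b\le2T/s.\tag{6}$$

The top edge of any cut belongs to $\hat y$, which gives the first inequality. When the greedy algorithm adds an edge, that edge is the top one leaving each of the two components it merges. So an uncounted edge of $\hat y\setminus y$ merges two large components, and lowers the number of large components by one. A new large component is either an initial vertex or the union of two small components. These new components are disjoint, so there are at most $2T/s$ of them. This proves (6).

Let $U_b$ be the set of edges incident with a small set that contains an end of $b$. Then $\varphi_b$ depends only on $y$ and the ranking of $U_b$. If $\varphi_b=1$, the cycle that $b$ forms with $y$ leaves the witnessing set through another edge $a\in y$. Then $(a,b)$ is an inverted swap inside $U_b$.

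To bound $|U_b|$, let $W(s)$ be the largest number of nonempty walks from one vertex in which the degrees of all vertices but the last sum to at most $s$. Then $W(0)=0$ and $W(s)\le\max_{1\le k\le s}k(1+W(s-k))$. Induction gives $1+W(s)\le2^s$. Each edge of $U_b$ ends such a walk from an end of $b$, so $|U_b|\le2^{s+1}$. Apply Lemma 3 to each nonempty $U_b$ and use (6). ∎

### 3.2 CODING ARGUMENT

For the lower bounds, each example will hide one random bit that decides many swaps at once. Different examples will pair the classifiers in different ways. This lets the weights encode many more such bits than a single classifier has features.

A set of disjoint pairs $(a_i,b_i)$ is *switchable* if there is a set $I$, disjoint from the pairs, such that:

- $I$ together with all the $a_i$ is a base;
- $a_i$ and $b_i$ are parallel after contracting $I$, for each $i$.

Suppose the elements of $I$ score above all paired elements, the remaining elements score below them, and no pair is tied. Then the unique best base is $I$ together with the winner of each pair. Indeed, every other element is spanned by elements of this base with strictly higher scores.

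A **$(K,\rho)$-mixer** consists of $2K$ distinct *terminals* $a_1,\dots,a_K,b_1,\dots,b_K$ and $K$ switchable sets $M_1,\dots,M_K$ of pairs $(a_j,b_k)$. No pair may occur in two of the sets, and their average size must be at least $\rho K$.

**Lemma 4.** *Given a mixer with $K\ge2$, there are a finite set $\mathcal U$ and, for each terminal $t$, a linear map $f\mapsto w_t(f)$ from $\mathbb R^{[K]\times\mathcal U}$ to $\mathbb R^{d_0}$ with the following property. For every $(i,u)$ and every $(a,b)\in M_i$, there are vectors $x_a,x_b$ such that, for all $f$,*
$$\langle w_b(f),x_b\rangle-\langle w_a(f),x_a\rangle=f_{i,u},$$
*and each of the two scores is a sum of at most $K$ entries of $f$. The gain $g=K|\mathcal U|/d_0$ can be made to satisfy either of the following:*

*(a) $g\ge\sqrt K/2$, with $d_0=\exp(O(K\log K))$;*

*(b) $g\ge K^{1/2-\eta}/2$, with $d_0\le K^{C(\eta)}$, for any fixed $\eta>0$.*

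*Proof.* Take sets $P_1,\dots,P_K\subseteq[v]$ of size $\ell$ whose pairwise intersections have size at most $r$. Let $\mathcal U=\{0,\dots,Q-1\}^v$. Write $z[j\leftarrow\tau]$ for the word $z$ with its entries on $P_j$ replaced, in order, by $\tau\in\{0,\dots,Q-1\}^\ell$. Write $i(j,k)$ for the index of the set containing $(a_j,b_k)$, when there is one.

Terminal $a_j$ stores every $f_{i,u}$ for which $u$ has at most $r$ nonzero entries on $P_j$. Terminal $b_k$ stores, for each $z\in\mathcal U$ and each $\tau$, the sum
$$S_k(z,\tau)=\sum_{\substack{j:\ z|_{P_j}=0\\ i(j,k)\text{ defined}}}f_{i(j,k),\,z[j\leftarrow\tau]}.$$

Given $(i,u)$ and $(a_j,b_k)\in M_i$, put $\tau=u|_{P_j}$ and $z=u[j\leftarrow0]$. The $j$th term of $S_k(z,\tau)$ is $f_{i,u}$. For $j'\ne j$, the word $z[j'\leftarrow\tau]$ vanishes on $P_j\setminus P_{j'}$, so $a_j$ stores every other term. Let $x_b$ select $S_k(z,\tau)$, and let $x_a$ add up those other terms. This gives the identity.

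Let $\pi$ be the fraction of words with at most $r$ nonzero entries on $P_j$. After padding with zeros,
$$d_0=KQ^v\max\{\pi,\ Q^\ell/K\}.$$

For (a), take $v=K$, $P_j=\{j\}$, $r=0$ and $Q=\lceil\sqrt K\rceil$. Then $d_0=Q^{K+1}$ and $g=K/Q$.

For (b), take $Q=2$, $\ell=\lceil\frac12\log_2K\rceil$ and $r=\kappa\ell$, where $\kappa\in(0,\frac12)$ has binary entropy $H(\kappa)\le2\eta$. Then $\pi\le2^{-(1-H(\kappa))\ell}\le K^{\eta-1/2}$ and $Q^\ell/K\le2K^{-1/2}$.

It remains to find the sets for (b). Take $\ell$ blocks of size $B=\lceil64^{1/\kappa}\rceil$, and let each $P_j$ pick one uniformly random element from each block. Two sets share more than $r$ elements with probability at most $2^\ell B^{-\kappa\ell}\le32^{-\ell}$. There are fewer than $16^\ell$ pairs of sets, so a good choice exists. Finally, $v=B\ell$ gives $d_0\le K^{C(\eta)}$. ∎

**Theorem 4.** *Suppose the constraint has $J$ mixers with parameters $(K,\rho)$, $K\ge2$, and pairwise disjoint terminal sets. Let $g,d_0$ be as in Lemma 4. If $d>d_0$ and $n\le Jgd/4$, then every learner has expected error at least $\rho K/(2T)$ on some jointly separable distribution.*

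*Proof.* Give the first coordinate of every classifier weight $1$. In the other coordinates of the terminals, store $\lfloor(d-1)/d_0\rfloor\ge d/(2d_0)$ separate copies of the code for each mixer. Draw all entries of all the vectors $f$ independently and uniformly from $\{-1,1\}$. There are $D\ge Jgd/2$ entries.

Associate one input with each entry $f_{i,u}$. The elements paired in $M_i$ receive the features of Lemma 4 in the coordinates of that copy. The elements of the corresponding set $I$ receive first coordinate $K+1$. All other elements receive first coordinate $-K-1$. Every unspecified feature is zero.

These inputs do not depend on $f$. The unique best base is $I$ plus all the paired $b$'s if the entry is $1$, and $I$ plus all the paired $a$'s otherwise. Label the input with this base and take the uniform distribution on the $D$ entries. It is jointly separable.

Each entry is absent from the training sample with probability at least $1-n/D\ge1/2$. Its sign is then independent of everything the learner sees. The two possible outputs differ in $2|M_i|$ positions, so the expected Hamming loss is at least $|M_i|$. Averaging over entries gives expected loss at least $\rho K/2$. Some choice of signs attains this average. ∎

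## 4 CLASSIFICATION OF CONSTRAINTS

### 4.1 GRAPHS

**Theorem 5.** *Let $\mathcal G$ be a minor-closed class of graphs containing a cycle. For all sufficiently small $\varepsilon$, with constants depending only on $\mathcal G$:*

*(i) If $\mathcal G$ has bounded treewidth, then $c\,\varepsilon^{-1}\le N^{IBT}(\varepsilon)\le C\varepsilon^{-1}\log^2(1/\varepsilon)$.*

*(ii) If $\mathcal G$ has unbounded treewidth and omits some graph, then $c\,\varepsilon^{-3/2}\le N^{IBT}(\varepsilon)\le C\varepsilon^{-3/2}\log(1/\varepsilon)$.*

*(iii) If $\mathcal G$ contains all graphs, then $2^{c/\varepsilon}\le N^{IBT}(\varepsilon)\le2^{C/\varepsilon}$.*

*(iv) If instead $\mathcal G$ is the class of finite subgraphs of the lattice $\mathbb Z^q$, $q\ge2$, then $c\,\varepsilon^{-(q+1)/2}\le N^{IBT}(\varepsilon)\le C\varepsilon^{-(q+1)/2}\log(1/\varepsilon)$.*

*Every consistent learner attains these upper bounds. In all four cases $N^{SL}(\varepsilon)=\Theta(1/\varepsilon)$. In (i) and (ii), $c\,\varepsilon^{-2}\le N^{AG}(\varepsilon)\le C\varepsilon^{-2}\log^3(1/\varepsilon)$. In (iii), $N^{AG}(\varepsilon)=2^{\Theta(1/\varepsilon)}$.*

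*The lower bounds on $N^{IBT}$ in (ii) and (iv) hold at every $d\ge\exp(\varepsilon^{-C})$. With the exponent of $1/\varepsilon$ reduced by any fixed $\eta>0$, they hold at every $d\ge\varepsilon^{-C(\eta)}$. The lower bound in (iii) holds at every $d\ge2^{C/\varepsilon}$.*

*Proof.* We use three known facts.

- If a graph has treewidth at most $k$ and at least two edges, its edges split into two sets, each holding at least a third of them, that share at most $k+1$ vertices. This follows from branch-width being at most $k+1$ (Robertson and Seymour, 1991).
- In a proper minor-closed class, graphs on $N$ vertices have treewidth $O(\sqrt N)$ (Alon et al., 1990).
- A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986).

*Upper bounds.* In (i) and (ii), every edge set $A$ forms a graph of treewidth $O(|A|^\theta)$, with $\theta=0$ and $\theta=1/2$ respectively. Split recursively until all parts have at most $r$ edges. Rank equals vertices minus components, so a split raises the total rank by at most the number of shared vertices.

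Charge $O(|A|^{\theta-1})$ to each edge of a set $A$ that is split. The split sets containing a given edge shrink geometrically and all have size above $r$. Hence
$$\beta(r)=O(r^{\theta-1}).\tag{7}$$

In (iv), tile the lattice with randomly shifted cubes of side $L$. The edges inside each cube form one part, of size at most $qL^q$. Each crossing edge forms its own part. The excess rank is at most the number of crossing edges, whose mean is $|A|/L$. So (7) holds with $\theta=1-1/q$.

Choose $2^m=\Theta(\varepsilon^{-1/(1-\theta)})$ with $\beta(2^m)\le\varepsilon/8$. The sum in (2) is $O(\log(1/\varepsilon))$ if $\theta=0$. Otherwise it is $O(2^{m\theta/2})$, which is $O(\varepsilon^{-1/2})$ in (ii) and $O(\varepsilon^{-(q-1)/2})$ in (iv). Solving (2) for $\alpha$ gives the stated bounds.

For $\theta\le1/2$, the sum in (3) is $O(m)$. Empirical risk minimization has expected excess error at most $2\operatorname{gap}$, which bounds $N^{AG}$ in (i) and (ii). Theorem 3 with $s=\lceil16/\varepsilon\rceil$ gives both upper bounds in (iii). Theorem 1 gives $N^{SL}\le2/\varepsilon$.

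*Basic lower bounds.* Each class contains a cycle. Give its last edge the zero feature vector, and give every other edge except the first a fixed positive score. The output then contains edge $1$ exactly when $\langle w_1,x_1\rangle>0$, provided this score is nonzero. Such data are sequentially separable.

This embeds the learning of arbitrary labels on $d$ linearly independent points. For $d\ge2$, that problem needs $\Omega(d/\varepsilon)$ examples, and $\Omega(d/\varepsilon^2)$ with noisy labels (Devroye and Lugosi, 1995). This gives the lower bound in (i), the one for $N^{SL}$, and the $\varepsilon^{-2}$ bound for $N^{AG}$.

*From paths to switchable sets.* Let $R$ be a connected vertex set. Suppose each edge in a family of pairs $(a,b)$ has exactly one end in $R$. Suppose also that the outer ends of each pair are joined by a path, and that these paths are vertex-disjoint and avoid $R$.

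A spanning tree of $R$, the paths and the $a$'s together form a tree. Extend it to a spanning forest, and remove the $a$'s to get $I$. Each pair lies on a cycle whose other edges are in $I$. So the family is switchable.

*Lower bounds in (ii) and (iv).* Take the box $\{0,\dots,qL+1\}\times\{0,\dots,L\}^{q-1}$, and call its first coordinate the height. It has $T=\Theta(L^q)$ edges.

Fix $h\in\{0,\dots,L-1\}$ and put $h'=h+1+(q-1)L$. For $p\in\{1,\dots,L\}^{q-1}$, let $a_p$ join $(h,p)$ to $(h+1,p)$, and let $b_p$ join $(h',p)$ to $(h'+1,p)$. Let $R$ consist of the layers at heights $h$ and $h'+1$ and the vertical line over $0$. For $\sigma\in\{0,\dots,L-1\}^{q-1}$, set
$$M_\sigma=\{(a_p,b_{p+\sigma}):\ p,\ p+\sigma\in\{1,\dots,L\}^{q-1}\}.$$

We route these pairs by shifting one coordinate at a time, each in a slab of height $L$. Within a slab, the planes obtained by fixing the other coordinates are treated separately. To shift column $j$ by $k$, where $1\le j\le L-k$, go up to relative height $L-j$, move $k$ steps sideways, and go up to relative height $L$.

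A vertex in column $e$ at relative height $i$ determines the path through it:
$$j=\begin{cases}e&\text{if }e+i\le L,\\ L-i&\text{if }L\le e+i\le L+k,\\ e-k&\text{if }e+i\ge L+k.\end{cases}$$
Each path also meets the top and bottom of the slab in one vertex only. So the concatenated paths are disjoint, and $M_\sigma$ is switchable.

With $K=L^{q-1}$, the sets $M_\sigma$ have total size $(L(L+1)/2)^{q-1}\ge2^{1-q}K^2$. They form a $(K,2^{1-q})$-mixer. The $L$ choices of $h$ give disjoint terminal sets. By Theorem 4 and Lemma 4(a), the error is at least $c/L$ whenever $d>d_0$ and
$$n\le\tfrac18\,d\,L^{(q+1)/2}.$$
Taking $L$ to be a small constant times $1/\varepsilon$ proves (iv). For $q=2$ the box is planar, which proves (ii). Lemma 4(b) gives the statements for polynomial $d$.

*Lower bound in (iii).* We use the standard cyclic shifting network. Let $K=2^k$. Take vertices $(i,j)$ with $0\le i\le k$ and $j\in\mathbb Z_K$. For $i<k$, join $(i,j)$ to $(i+1,j)$ and to $(i+1,j+2^i)$. Add one vertex $R$, joined to each $(0,j)$ by $a_j$ and to each $(k,j)$ by $b_j$. Then $T=2K(k+1)$.

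The binary expansion of $\sigma\in\mathbb Z_K$ routes all the pairs $(a_j,b_{j+\sigma})$ by disjoint paths, because each layer applies a translation. This is a $(K,1)$-mixer. Apply Theorem 4 with Lemma 4(b) and $\eta=1/4$. The error is at least $1/(4k+4)$ whenever $d>K^C$ and $n\le2^{k/4}d/8$.

Take the largest $k$ with $1/(4k+4)>\varepsilon$. Since $N^{AG}\ge N^{IBT}$, this proves both lower bounds in (iii). ∎

### 4.2 MATROIDS

Theorem 1 holds for every matroid. For joint learning, however, independence of $T$ fails beyond graphs.

**Theorem 6.** *For every matroid and $\varepsilon\le1/2$, consistent learners reach expected error $\varepsilon$ on jointly separable data with $O(d\sqrt T\log(T/\varepsilon)/\varepsilon)$ examples. For infinitely many $T$ there is a matroid on which, for all sufficiently large $d$, every learner needs $\Omega(d\sqrt T)$ examples to guarantee expected error below $1/28$ on such data.*

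*Proof.* The upper bound is (4) with $A=E$ and $\lambda=T$.

For the lower bound we use a truncation in the style of Balcan and Harvey (2011). Let $K=2^k\ge2$. The ground set consists of terminals $a_j,b_j$ for $j\in\mathbb Z_K$ and the set $\mathbb F_2^{k+1}\times[6]$, so $T=14K$. Choose distinct linear hyperplanes $H_\sigma$ for $\sigma\in\mathbb Z_K$. The sets $Z_\sigma=H_\sigma\times[6]$ have size $6K$ and pairwise intersections of size $3K$.

Let $M_\sigma=\{(a_j,b_{j+\sigma}):j\in\mathbb Z_K\}$, and put
$$\nu_\sigma(S)=|S\cap Z_\sigma|+\#\{\text{pairs of }M_\sigma\text{ inside }S\}.$$
Declare $S$ independent if $|S|\le7K$ and $\nu_\sigma(S)\le6K$ for all $\sigma$.

Each $\nu_\sigma$ is the nullity function of a partition matroid. So the single condition $\nu_\sigma\le6K$ defines a matroid, namely an elongation of that one. If the condition is tight, then $|S\cap Z_\sigma|\ge5K$. Two tight conditions would force $|S|\ge7K$. Hence an independent set of size below $7K$ has at most one tight condition. Adding an element raises each $\nu_\sigma$ by at most one, so the augmentation axiom is inherited from that single condition.

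The set $Z_\sigma$ together with all the $a_j$ is a base, and contracting $Z_\sigma$ makes each pair of $M_\sigma$ parallel. So we have a $(K,1)$-mixer. Theorem 4 gives error at least $1/28$ for $d>d_0$ and $n\le d\sqrt K/8$. ∎

## 5 CONCLUSIONS

Under spanning-tree constraints, the number of examples needed for joint learning is bounded independently of the number of classifiers. Over minor-closed classes containing a cycle, its worst-case dependence on the accuracy has exactly three forms, up to logarithmic factors. The sequential model costs $O(d/\varepsilon)$ on every graph. This confirms the expectation of Roth et al. (2009) that the sequential model is cheaper to learn, and shows that over these classes the saving exceeds logarithmic factors exactly when treewidth is unbounded.

The comparison is between the two separability assumptions, with untied weights and a given order. It does not say that SL outperforms IBT on every distribution. The exact logarithmic factors remain open, as do the rates for fixed small $d$ and the non-separable rates on lattices of dimension three or more.
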